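# Convergence Rate versus Failure Probability in Payoff-based Generalized Nash Equilibrium Learning with Private Constraint Readings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payoff-based learning of a variational generalized Nash equilibrium (v-GNE) needs no coordinator if all players see the same value of the shared constraints. We determine what is lost when each player reads this value with her own independent Gaussian error. The games have strongly monotone Lipschitz pseudo-gradients and affine constraints. The constraint matrix is known, has full row rank, and has a row involving every player. Consider all learning rules whose worst-case mean squared error is at most $(B+o(1))t^{-r}$, where $0<r<1$. We prove that the smallest worst-case probability of playing farther than $\delta$ from the v-GNE at time $t$ is

$$\exp\Big(-\Big(\frac{\kappa B}{1-r}+o(1)\Big)t^{1-r}\Big),$$

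as $t\to\infty$ and then $\delta\to0$. The constant $\kappa$ is the value of an explicit max-min cut problem. Thus the exponent $4/7$ given by Tatarenko and Kamgarpour for exact readings can be raised to any $r<1$, at a price in reliability that we compute exactly. With one common noisy reading, this trade-off disappears.

## I. Introduction

In a generalized Nash equilibrium (GNE) problem, the players are coupled through their constraints as well as their costs [1]. A game with shared constraints typically has a continuum of equilibria. The variational one is singled out by the requirement that all players face the same price, or multiplier, for the constraints [2]. To learn it, the players must find the right price and must also agree on it.

Tatarenko and Kamgarpour [3] study this task under payoff-based information, where each player observes her own cost and the value of the constraint function. For strongly monotone games with affine constraints, they give the mean-square rate $O(t^{-4/7})$ for a regularized primal-dual method. Their follow-up [4] treats local constraints and one-point feedback. Remark 3 of [3] observes that the dual player can be dispensed with, because players who start from the same multiplier and see the same constraint values keep identical copies of it. In a network or a power grid, however, each player has her own meter. We ask how far the rate can be improved in that case, by any algorithm.

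With gradient feedback and a constraint matrix of full row rank, linear convergence is available [5]. The dynamics of [6] avoid exchanging multipliers and recover the v-GNE from identical initial multipliers. In frequency control, the effect of measurement errors has been quantified for leaky and distributed integrators [7], [8]. Those limitations concern particular linear controllers, whereas general rules can use their actions to signal to one another, as in [9]. For zero-sum matrix games, [10] shows that requiring the played strategies to converge limits what the players can learn. We know of no earlier determination of the trade-off between rate and failure probability in a GNE problem.

We assume exact payoffs, independent Gaussian reading errors, and a known constraint matrix of full row rank with a row involving every player. Our results are the following.

1. For every rule, the worst-case probability of a large error is bounded below in terms of the cumulative mean squared error (Theorem 1). The rule may be randomized and may know all the costs.
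2. A deterministic payoff-based algorithm attains any rate $t^{-r}$ with $r<1$. It matches the lower bound, including the constant in the exponent, in the limit of a small failure radius (Theorem 2, Corollary 1).
3. A rule with rate $1/t$ fails with polynomially large probability, and a sub-Gaussian error bound requires $r\le1/2$ (Corollary 2). With a common reading, the rate $1/t$ holds with sub-Gaussian tails (Proposition 1).

The closest mathematical antecedent is the work of Kim, Lapidoth and Weissman [11] on error exponents for sending one bit over a Gaussian channel with noisy feedback. In our problem there are $N$ terminals, there is no given message, and the power constraint is the convergence rate itself. We borrow the splicing of two executions from distributed computing [12], and the confirm-or-retransmit principle from [11], [13]. Lower bounds that are exponential in a cumulative loss also appear for bandits [14]. The price update is Uzawa's [15].

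### A. Notations

We write $[N]=\{1,\dots,N\}$ and $G^c=[N]\setminus G$. Norms are Euclidean or spectral, $\mathbf e_j$ is a coordinate vector, and $\Pi$ is the projection onto the box $[0,\Lambda]^n$. The positive constants $c,C$ and all $o(1)$ terms may depend on the parameters known to the players. They are uniform over the class of games defined below.

## II. Game Settings

There are $N\ge2$ players. Player $i$ chooses $a^i\in\mathbb R^{d_i}$ and has a continuously differentiable cost $J^i(a)$, where $a\in\mathbb R^D$ is the joint action. The shared constraints are

$$g(a)=Ka-l\le0,\qquad K=[K^1,\dots,K^N]\in\mathbb R^{n\times D}.$$

The pseudo-gradient $M$ has blocks $M^i=\nabla_{a^i}J^i$.

**Assumption 1.** $M$ is $\nu$-strongly monotone and $L$-Lipschitz on $\mathbb R^D$, where $0<\nu\le L$.

**Assumption 2.** $K$ has full row rank, and its first row $w=(w^1,\dots,w^N)$ satisfies $w^i\ne0$ for all $i$.

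Under these assumptions, the v-GNE $a^*$ and its multiplier $\lambda^*$ exist and are unique [16]. For any $\beta>0$ they are characterized by

$$M(a^*)+K^\top\lambda^*=0,\qquad \lambda^*=[\lambda^*+\beta g(a^*)]_+. \tag{1}$$

Fix $K,\nu,L$ and $\Lambda>0$. Let $\mathcal G$ be the class of games with matrix $K$ that satisfy Assumption 1, $\|M(0)\|\le\Lambda$ and $\lambda^*\in[0,\Lambda]^n$. The costs and the vector $l$ are unknown to the players.

### A. Private readings

In round $t$ the players choose a joint action $x(t)$. Player $i$ observes $J^i(x(t))$ and

$$y^i(t)=g(x(t))+s_i\xi^i(t). \tag{2}$$

Here $s_i>0$, and the $\xi^i(t)$ are standard Gaussian vectors, independent across players and rounds.

A *rule* specifies each $x^i(t)$ as a measurable function of player $i$'s past observations and of a random seed $\omega$. The seed is independent of the reading errors and may be shared. The rule may depend on $K,\nu,L,\Lambda$ and the $s_i$. We evaluate it by

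$$\mathcal E_t=\sup_{\mathcal G}\mathrm E\|x(t)-a^*\|^2,\qquad p_t(\delta)=\sup_{\mathcal G}\mathrm P\big(\|x(t)-a^*\|>\delta\big).$$

Every played action counts, including exploratory ones. We consider only rules for which $\mathcal E_t$ is finite for all $t$.

**Remark 1.** With exact readings, as in [3], $D+1$ coordinated plays reveal $K$. We give $K$ to the players in order to separate agreement from identification. This strengthens our lower bound, but it is a real assumption for our algorithm.

### B. The cut constant

For $G\subseteq[N]$, let $K_G$ be $K$ with the columns of the players outside $G$ set to zero. Put $\phi(G)=\sum_{i\in G}s_i^{-2}$. For a positive semidefinite $D\times D$ matrix $S$, define

$$\Phi_G(S)=\phi(G)\operatorname{tr}\big(K_{G^c}SK_{G^c}^\top\big)+\phi(G^c)\operatorname{tr}\big(K_GSK_G^\top\big).$$

If the joint action carries a signal with covariance $S$, then $\Phi_G(S)$ measures how well the two sides of the cut hear each other.

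**Definition 1.** The *cut constant* is

$$\kappa=\max_{S\succeq0,\ \operatorname{tr}S=1}\ \ \min_{\emptyset\ne G\subsetneq[N]}\Phi_G(S). \tag{3}$$

This is a semidefinite program. Taking $S=I/D$ shows that $\kappa>0$.

### C. Games with prices

Suppose player $i$ adds $\langle\lambda^i,K^ia^i\rangle$ to her cost. By strong monotonicity, the resulting unconstrained game has a unique equilibrium $a(\lambda^1,\dots,\lambda^N)$. We write $a(\lambda)$ when all prices equal $\lambda$, so that $a^*=a(\lambda^*)$.

The players can approach this equilibrium using payoffs alone. One *adjustment* with radius $\sigma$ takes $D+1$ rounds, in which they play $\mu,\mu+\sigma\mathbf e_1,\dots,\mu+\sigma\mathbf e_D$. Player $i$ collects the difference quotients of her cost along her own coordinates in a vector $\hat M^i$, and sets

$$\mu^i\leftarrow\mu^i-\frac{\nu}{2L^2}\big(\hat M^i+K^{i\top}\lambda^i\big).$$

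**Lemma 1.** Let $\beta=\nu/\|K\|^2$. There are $\rho\in(0,1)$ and $C$, depending only on $K,\nu,L$, with the following properties.

1. $\|a(\lambda^1,\dots,\lambda^N)-a(\lambda)\|\le C\max_i\|\lambda^i-\lambda\|$.
2. The map $\lambda\mapsto\Pi[\lambda+\beta g(a(\lambda))]$ is a $\rho$-contraction with fixed point $\lambda^*$.
3. With $\hat a=a(\lambda^1,\dots,\lambda^N)$, an adjustment maps $\mu$ to a point $\mu^+$ with $\|\mu^+-\hat a\|\le\rho\|\mu-\hat a\|+C\sigma$.

The proof is in Appendix A.

## III. Payoff-based Learning Algorithm

Fix a target rate $Bt^{-r}$, with $B>0$ and $0<r<1$, and a failure radius $\delta>0$. Player 1 updates the price and announces it through small changes of her action. Each player also keeps a coarse *label* of the price and never uses a price far from her label. Almost all of the permitted error is spent on checking that the labels agree.

### 1) Parameters and signals

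Choose an integer $m$ with $(m+1)r\ge3$ and $(m+1)(1-r)\ge5$. Then $m\ge7$. Time is divided into blocks $k=1,2,\dots$. Set

$$A_k^2=B\Big(\frac{k^{m+1}}{m+1}\Big)^{-r},\qquad\text{so that}\qquad c\,k^{4-m}\le A_k^2\le Ck^{-3}. \tag{4}$$

Let $\eta>0$ be a parameter, to be fixed in Theorem 2. Let $Z\ni0$ be a finite $\eta$-net of the box $[0,\Lambda]^n$. Let $Z_k$ be a $k^{-m}$-net of the box with at most $Ck^{mn}$ points. The points of each net have binary names of a fixed length, and invalid names are decoded as $0$.

*Sending a bit.* Let $f_i$ be a unit vector supported on player $i$'s coordinates, with $Kf_i\ne0$. To send $b\in\{0,1\}$ with amplitude $\alpha$, she makes the joint action equal $\mu$ for $k^{m-1}$ rounds and then $\mu+b\alpha f_i$ for $k^{m-1}$ rounds.

A receiver subtracts her first average reading from her second. She decodes $1$ if the inner product of this difference with $Kf_i$ exceeds $\alpha\|Kf_i\|^2/2$. Given the past, she errs with probability at most $\exp(-c\alpha^2k^{m-1})$. We use two amplitudes.

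- A *loud* bit has $\alpha=\delta/2$ and error probability at most $\exp(-ck^{m-1})$.
- A *quiet* bit has $\alpha=A_k/k$ and, by (4), error probability at most $\exp(-ck)$.

Sending a zero requires no movement.

*Checking the labels.* Let $S^*=\sum_j\pi_ju_ju_j^\top$ be a spectral decomposition of a maximizer in (3). Take a Sylvester–Hadamard matrix of order $H>|Z|$. Assign distinct nonconstant rows $\psi_z$ to the points $z\in Z$ and extend them periodically. These $\pm1$ sequences are orthogonal and sum to zero over each period.

The check has one segment of length $T_{kj}=H\lfloor\pi_jk^m/H\rfloor$ for each $j$, and empty segments are omitted. In round $\tau$ of segment $j$, player $i$, whose label is $z^i$, plays

$$\mu^i+A_k\psi_{z^i}(\tau)u_j^i.$$

The joint displacement from $\mu$ has norm exactly $A_k$. For every $z\in Z$ and every segment $j$, she computes

$$X^i_{z,j}=\frac1{s_i}\Big(T_{kj}^{-1/2}\sum_\tau\psi_z(\tau)y^i(\tau)-\mathbf 1\{z=z^i\}A_kT_{kj}^{1/2}Ku_j\Big). \tag{5}$$

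Her check *passes* if $\sum_{z,j}\|X^i_{z,j}\|^2\le k^2$.

### 2) Algorithm iterates

Player $i$ stores an action $\mu^i$, a price $\lambda^i$ and a label $z^i\in Z$, all initially zero.

**Algorithm 1.** Block $k$ has six phases.

1. *Adjust.* Perform $k$ adjustments with radius $k^{-m}$. Keep $\mu$ fixed for the rest of the block.
2. *Measure.* Play $\mu$ for $k^{m-1}$ rounds. Player 1 averages her readings to obtain $\bar y$. She selects a point $\hat\lambda\in Z_k$ nearest to $\Pi[\lambda^1+\beta\bar y]$.
3. *Check.* Run the check above.
4. *Alarm.* In turn, each player $i\ge2$ sends a loud bit, equal to $1$ exactly when her check failed.
5. *Reset.* Player 1 resets if her own check failed, if she decoded an alarm, or if $\|\hat\lambda-z^1\|>\eta(2-1/k)$. In that case she replaces $z^1$ by a point of $Z$ nearest to $\hat\lambda$, and loudly sends $1$ followed by its name. Otherwise she sends the same number of zeros. A player who decodes the first bit as $1$ adopts the decoded label.
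6. *Announce.* Player 1 sets $\lambda^1=\hat\lambda$ and sends its name quietly. Each other player sets $\lambda^i$ to the projection of the decoded point onto the ball of radius $2\eta$ about $z^i$.

All prices remain in the box. At the end of block $k$,

$$\|\lambda^1-z^1\|\le\eta(2-1/k),\qquad \|\lambda^i-z^i\|\le2\eta\quad\text{for all }i. \tag{6}$$

Block $k$ lasts $k^m+O(k^{m-1}\log(k+1))$ rounds. Hence, for a round $t$ in block $k$, we have $t\sim k^{m+1}/(m+1)$ and

$$A_k^2\sim Bt^{-r},\qquad \sum_{j<k}A_j^2j^m\sim\frac{B\,t^{1-r}}{1-r}. \tag{7}$$

### 3) Properties of the iterates

Let $\lambda^i_k$ be player $i$'s price at the start of block $k$, and put $\chi_k=\max_i\|\lambda_k^i-\lambda_k^1\|$. Let $\zeta_k\sim\mathcal N(0,s_1^2k^{1-m}I)$ be the error in the average $\bar y$ of block $k$. Write $W_k=\{j\in\mathbb N:k-\sqrt k\le j\le k\}$.

**Lemma 2.** The iterates $\mu$ are bounded by a deterministic constant. There is $C_0$, independent of $\eta$ and $\delta$, such that for $k\ge4$ every value of $\mu$ in block $k$ satisfies

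$$\|\mu-a^*\|+\|\lambda^1_{k+1}-\lambda^1_k\|\le C_0\Big(k^{-m}+\max_{j\in W_k}(\chi_j+\|\zeta_j\|)\Big).$$

**Lemma 3.** There are numbers $\alpha_k\ge0$ with $\alpha_k\sim\kappa A_k^2k^m$ such that the following holds, conditionally on the history before the check in block $k$.

1. If all labels agree, some check fails with probability at most $Ce^{-ck^2}$.
2. If the labels do not all agree, all checks pass with probability at most $e^{-\alpha_k}$.

The proofs are in Appendices B and C.

## IV. Main Result

We first prove the lower bound. The idea is that two groups of players can settle on different prices, while reading errors hide each group's signals from the other. The faster a rule converges, the smaller the errors needed for this.

**Theorem 1.** Let Assumptions 1–2 hold. Let $h\ge2$ be an integer, and put $\delta_h=\Lambda\min_i\|w^i\|/(4\nu h)$. For every rule and every $t$ such that $q_t:=1-1/h-\mathcal E_t/\delta_h^2>0$,

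$$p_t(\delta_h)\ge\exp\Big(-\frac{\kappa\sum_{\tau<t}\mathcal E_\tau+\log2}{q_t}\Big). \tag{8}$$

This remains true if the suprema defining $\mathcal E_t$ and $p_t$ are restricted to a fixed finite family of games with the known costs $J^i(a)=\frac\nu2\|a^i\|^2$.

*Proof.* **Step 1. The games.** Use the costs in the statement. A player's payoff then carries no information beyond her own action. So her action is the same function of $\omega$ and her past readings in all the games below.

Let $\bar l\in\mathbb R^n$ have first entry $0$ and all other entries equal to $1+\|K\|\|w\|\Lambda/\nu$. For $G\subseteq[N]$ and $\theta,\theta'\in\Theta=\{\Lambda/h,2\Lambda/h,\dots,\Lambda\}$, define

$$\tilde a^i=-\theta w^i/\nu\quad(i\in G),\qquad \tilde a^i=-\theta'w^i/\nu\quad(i\in G^c).$$

Let $\Gamma(G,\theta,\theta')$ be the game with constraint function

$$g(a)=K(a-\tilde a)-\bar l. \tag{9}$$

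Let $\bar\theta$ be the average of $\theta$ and $\theta'$ with weights proportional to $\sum_{i\in G}\|w^i\|^2$ and $\sum_{i\in G^c}\|w^i\|^2$. The point $a^*=-\bar\theta w/\nu$ makes the first constraint tight. It leaves the others slack, because $\|a^*-\tilde a\|\le\Lambda\|w\|/\nu$. By (1), it is the v-GNE, with multiplier $\bar\theta\mathbf e_1$. Hence the game belongs to $\mathcal G$.

If $\theta\ne\theta'$, one of these two numbers differs from $\bar\theta$ by at least $\Lambda/(2h)$. So if also $\emptyset\ne G\subsetneq[N]$, then

$$\|\tilde a-a^*\|\ge2\delta_h. \tag{10}$$

If $\theta=\theta'$, the game does not depend on $G$, and $\tilde a=a^*$. Call this game $\Gamma_\theta$.

**Step 2. Choice of the cut.** Draw $\theta,\theta'$ independently and uniformly from $\Theta$, independently of $\omega$. Run the rule in $\Gamma_\theta$ and in $\Gamma_{\theta'}$, with the same seed and independent reading errors. Let $\Delta(\tau)$ and $\Delta'(\tau)$ be the deviations of the two plays from their respective v-GNEs. Given $\omega$, these two processes are independent and identically distributed. Therefore

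$$\mathrm E\langle\Delta(\tau),\Delta'(\tau)\rangle=\mathrm E\big\|\mathrm E[\Delta(\tau)\mid\omega]\big\|^2\ge0.$$

It follows that the matrix

$$S=\frac12\sum_{\tau<t}\mathrm E\big[(\Delta(\tau)-\Delta'(\tau))(\Delta(\tau)-\Delta'(\tau))^\top\big]$$

has trace at most $\sum_{\tau<t}\mathcal E_\tau$. By (3) and homogeneity, there is a deterministic set $\emptyset\ne G\subsetneq[N]$ with

$$\Phi_G(S)\le\kappa\sum_{\tau<t}\mathcal E_\tau. \tag{11}$$

**Step 3. Change of measure.** A *record* consists of $(\theta,\theta',\omega)$ and all players' readings before round $t$. It determines the actions up to round $t$. We compare two laws on records, under which $(\theta,\theta',\omega)$ has the same distribution.

- Under $P$, the readings come from running the rule in $\Gamma(G,\theta,\theta')$.
- Under $Q$, the readings of $G$ come from the first run of Step 2, and those of $G^c$ come from the second.

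Under $Q$, the actions $x(\tau)$ determined by the record satisfy

$$x^i(\tau)-\tilde a^i=\Delta^i(\tau)\quad(i\in G),\qquad x^i(\tau)-\tilde a^i=\Delta'^{\,i}(\tau)\quad(i\in G^c). \tag{12}$$

Given such a past record, by (9), the law $P$ gives every player's next reading the mean $K_G\Delta+K_{G^c}\Delta'-\bar l$. Under $Q$, given the full past of both runs, the mean is $K\Delta-\bar l$ for $i\in G$ and $K\Delta'-\bar l$ for $i\in G^c$. The differences of the means are

$$K_{G^c}(\Delta-\Delta')\quad(i\in G),\qquad K_G(\Delta'-\Delta)\quad(i\in G^c). \tag{13}$$

In both cases the readings are conditionally independent Gaussians with covariances $s_i^2I$. The chain rule and the convexity of relative entropy give

$$
\begin{aligned}
\mathrm{KL}(Q\|P)&\le\frac12\sum_{\tau<t}\mathrm E\Big[\phi(G)\|K_{G^c}(\Delta(\tau)-\Delta'(\tau))\|^2+\phi(G^c)\|K_G(\Delta(\tau)-\Delta'(\tau))\|^2\Big]\\
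&=\Phi_G(S).
\end{aligned}\tag{14}
$$

**Step 4. The failure event.** Let $F$ be the event that $x(t)$ is farther than $\delta_h$ from the v-GNE of $\Gamma(G,\theta,\theta')$. Since $\Delta$ and $\Delta'$ have the same law, (12) gives

$$\mathrm E_Q\|x(t)-\tilde a\|^2=\mathrm E\|\Delta(t)\|^2\le\mathcal E_t.$$

By (10), $F$ occurs whenever $\theta\ne\theta'$ and $\|x(t)-\tilde a\|<\delta_h$. Markov's inequality therefore gives $Q(F)\ge q_t$.

The data processing inequality yields

$$\mathrm{KL}(Q\|P)\ge Q(F)\log\frac1{P(F)}-\log2.$$

Moreover, $P(F)$ is an average of failure probabilities of games in $\mathcal G$, so $P(F)\le p_t(\delta_h)$. Combining these facts with (11) and (14) proves (8). ∎

**Theorem 2.** Let Assumptions 1–2 hold, and let $0<r<1$, $B>0$ and $\delta>0$. Algorithm 1 with $\eta=\delta/(12C_0)$ satisfies

$$\mathcal E_t\le(B+o(1))t^{-r},\qquad p_t(\delta)\le\exp\Big(-\Big(\frac{\kappa B}{1-r}-o(1)\Big)t^{1-r}\Big).$$

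*Proof.* Throughout, $t$ is a round in block $k$, and $k$ is large.

**Step 1. Disagreement of the labels.** Let $\mathcal D_k$ be the event that the labels do not all agree at the start of block $k$.

Suppose all loud bits of block $k$ are decoded correctly. If player 1 resets, all labels agree afterwards. If she does not, no label changes and all checks have passed. The number of loud bits per block is constant, so Lemma 3 gives

$$\mathrm P(\mathcal D_{k+1})\le e^{-\alpha_k}\,\mathrm P(\mathcal D_k)+Ce^{-ck^{m-1}}.$$

Put $F_k=\sum_{j<k}\alpha_j$. By (4), $F_k=O(k^{m-2})$. Thus the sequence $e^{F_k}\mathrm P(\mathcal D_k)$ increases at step $k$ by at most $C\exp(F_{k+1}-ck^{m-1})$, which is summable. Together with (7), this gives

$$\mathrm P(\mathcal D_k)\le Ce^{-F_k},\qquad F_k\sim\frac{\kappa B\,t^{1-r}}{1-r}. \tag{15}$$

**Step 2. Failure probability.** Suppose that, for every $j\in W_k$, the event $\mathcal D_j$ does not occur and $\|\zeta_j\|\le\eta$. Then (6) gives $\chi_j\le4\eta$ for these $j$. By Lemma 2, throughout block $k$,

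$$\|\mu-a^*\|\le6C_0\eta=\delta/2.$$

Every play is within $\max\{\delta/2,A_k,k^{-m}\}=\delta/2$ of the current $\mu$, so there is no failure. Hence

$$p_t(\delta)\le C\sum_{j\in W_k}\big(e^{-F_j}+e^{-cj^{m-1}}\big).$$

We have $F_j\sim F_k$ uniformly over $j\in W_k$, and $ck^5\le F_k\le Ck^{m-2}$. The bound on $p_t(\delta)$ now follows from (15).

**Step 3. Typical blocks.** Let $\mathcal A_k$ be the event that the following hold in every block $j$ with $k-\sqrt k-1\le j\le k$:

- the labels agree at the start of the block;
- all checks pass and all bits are decoded correctly;
- $\|\zeta_j\|\le j^{1-m/2}$.

By (15), Lemma 3, the bit error bounds and the Gaussian tail bound, $\mathrm P(\mathcal A_k^c)\le e^{-ck}$.

On $\mathcal A_k$, (6) shows that the projection in Phase 6 leaves the announced price unchanged. So $\chi_j=0$ for $j\in W_k$. Lemma 2 then gives

$$\|\mu-a^*\|+\|\lambda^1_{k+1}-\lambda^1_k\|\le Ck^{1-m/2}. \tag{16}$$

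Since $m\ge7$, the right-hand side is at most $\eta/k^2$. In Phase 5 of block $k$ we have $\hat\lambda=\lambda^1_{k+1}$, so by (6) for block $k-1$,

$$\|\hat\lambda-z^1\|\le\eta\Big(2-\frac1{k-1}+\frac1{k^2}\Big)\le\eta\Big(2-\frac1k\Big).$$

Consequently, on $\mathcal A_k$, there is no reset in block $k$ and all its loud bits are zero.

**Step 4. Mean squared error.** On $\mathcal A_k$, every play of block $k$ is within $A_k$ of $\mu$. By (4) and (16), $\|\mu-a^*\|=o(A_k)$. On the complement of $\mathcal A_k$, the plays are bounded by Lemma 2. Hence

$$\mathcal E_t\le(1+o(1))A_k^2+Ce^{-ck}=(B+o(1))t^{-r}.\qquad∎$$

The two theorems identify the optimal constant.

**Corollary 1.** Let Assumptions 1–2 hold, and let $0<r<1$ and $B>0$. Let $I(\delta)$ be the supremum of

$$\liminf_{t\to\infty}\ t^{r-1}\log\frac1{p_t(\delta)}$$

over all rules with $\limsup_t t^r\mathcal E_t\le B$. Then, for every integer $h\ge2$ and every $0<\delta\le\delta_h$,

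$$\frac{\kappa B}{1-r}\le I(\delta)\le\frac h{h-1}\cdot\frac{\kappa B}{1-r}.$$

In particular, $\lim_{\delta\to0}I(\delta)=\kappa B/(1-r)$.

*Proof.* The first inequality is Theorem 2. For the second, apply (8) with $p_t(\delta)\ge p_t(\delta_h)$, $q_t\to1-1/h$ and $\sum_{\tau<t}\mathcal E_\tau\le(B+o(1))t^{1-r}/(1-r)$. ∎

**Corollary 2.** Let Assumptions 1–2 hold.

1. If a rule has $\mathcal E_t\le(B+o(1))/t$, then $p_t(\delta_h)\ge t^{-\kappa Bh/(h-1)-o(1)}$ for every $h\ge2$, and necessarily $B\ge1/\kappa$.
2. Suppose one rule satisfies $\mathrm P(\|x(t)-a^*\|^2>Ct^{-r}u)\le2e^{-u}$ for all $t$, all $u>0$ and all games in $\mathcal G$. Then $r\le1/2$.

*Proof.* For part 1, use $\sum_{\tau<t}\mathcal E_\tau\le(B+o(1))\log t$ in (8). Markov's inequality gives $p_t(\delta_h)=O(1/t)$, so $\kappa Bh/(h-1)\ge1$ for every $h$.

For part 2, we may decrease $r$ and assume $0<r<1$. Integrating the tail bound gives $\mathcal E_t=O(t^{-r})$. The hypothesis and (8) then yield

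$$\exp(-O(t^{1-r}))\le p_t(\delta_2)\le2\exp(-ct^r),$$

which forces $r\le1-r$. ∎

The trade-off is caused by the privacy of the readings and not by their noise alone.

**Proposition 1.** Let Assumptions 1–2 hold, but replace (2) by one Gaussian reading common to all players. Then there is a rule with $\mathcal E_t=O(1/t)$ and $p_t(\delta)\le2e^{-c\delta^2t}$ for all $t$ and $\delta>0$, where $c$ does not depend on $\delta$.

The proof is in Appendix D.

**Remark 2.** The construction also applies to rules designed for exact readings. Fix $\theta\ne\theta'$ and a cut $G$, and use exact readings in the two reference runs. Add the errors (13), which may depend on the seed, to the readings in $\Gamma(G,\theta,\theta')$. The play is then exactly (12). Its target $\tilde a$ is a GNE, with individual multipliers $\theta\mathbf e_1$ and $\theta'\mathbf e_1$, but it is not the v-GNE. Thus any rule with mean-square rate $t^{-4/7}$ under exact readings can be led to the wrong equilibrium by private errors of root-mean-square size $O(t^{-2/7})$.

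## V. Numerical Example

We evaluate the constants in closed form. For two players there is only one cut, and (3) gives

$$\kappa=\max\big\{\|K^1\|^2/s_2^2,\ \|K^2\|^2/s_1^2\big\}.$$

Now let $N$ players with scalar actions share one resource, so that $K=\mathbf 1^\top$, and let $s_i=s$. For $S=\mathbf 1\mathbf 1^\top/N$,

$$s^2\Phi_G(S)=|G|(N-|G|)\ge N-1.$$

Conversely, for every $S\succeq0$ of trace one,

$$s^2\sum_i\Phi_{\{i\}}(S)=(N-2)\mathbf 1^\top S\mathbf 1+N\le N(N-1).$$

Therefore $\kappa=(N-1)/s^2$. At the exponent $r=4/7$ of [3], the optimal failure probability is

$$\exp\Big(-\Big(\frac{7(N-1)B}{3s^2}+o(1)\Big)t^{3/7}\Big),$$

as $t\to\infty$ and then $\delta\to0$.

Suppose further that the costs are known to be $\frac\nu2(a^i)^2$ and only the capacity $l<0$ is unknown. Corollary 2 still applies, by the last sentence of Theorem 1. So a rate $B/t$ with private meters requires $B\ge s^2/(N-1)$. With one shared meter, the players can all estimate $l$ by the same sample mean and split it equally, which gives the error $s^2/(N(t-1))$. In this example, $N$ private meters are strictly worse than a single shared meter of the same quality.

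## VI. Conclusion

We determined the trade-off between the mean-square rate and the failure probability of v-GNE learning from private Gaussian readings. It holds for every exponent $0<r<1$, in the worst case over strongly monotone games with a known matrix satisfying Assumption 2. The constant is exact in the limit of a small failure radius.

At $r=1$ we proved only lower bounds. The sharp constant for unknown or rank-deficient constraint matrices also remains open. Finally, Algorithm 1 relies on a common schedule and is designed to prove tightness. It would be useful to know how close a simple primal-dual recursion can come to the constant $\kappa$.

## Appendix

### A. Proof of Lemma 1

The equilibrium $\hat a$ solves $M^i(\hat a)=-K^{i\top}\lambda^i$ for all $i$. Since $M^{-1}$ is $1/\nu$-Lipschitz, part 1 follows.

For part 2, put $v=\lambda-\lambda'$ and $b=a(\lambda)-a(\lambda')$. Then $M(a(\lambda))-M(a(\lambda'))=-K^\top v$. Assumption 1 gives

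$$\langle v,Kb\rangle\le-\nu\|b\|^2,\qquad \|b\|\ge\frac{\sigma_{\min}(K)}L\|v\|.$$

With $\beta=\nu/\|K\|^2$, we obtain

$$\|v+\beta Kb\|^2\le\|v\|^2-\beta\nu\|b\|^2\le\Big(1-\frac{\nu^2\sigma_{\min}(K)^2}{L^2\|K\|^2}\Big)\|v\|^2.$$

The projection $\Pi$ is nonexpansive. The point $\lambda^*$ is fixed, by (1) and because it lies in the box.

For part 3, each difference quotient is within $L\sigma/2$ of the corresponding coordinate of $M(\mu)$. With exact gradients, the update fixes $\hat a$ and has Lipschitz constant at most $(1-3\nu^2/(4L^2))^{1/2}$. Take $\rho$ to be the larger of the two contraction factors. ∎

### B. Proof of Lemma 2

In this proof, constants depend only on $K,\nu,L,\Lambda,m$. Let $\hat a_j=a(\lambda^1_j,\dots,\lambda^N_j)$. These points are uniformly bounded, since the prices lie in the box and $\|M(0)\|\le\Lambda$. By Lemma 1(3), each adjustment satisfies $\|\mu^+\|\le\rho\|\mu\|+C$. So $\mu$ is bounded.

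Let $\mu_j$ be the value of $\mu$ after Phase 1 of block $j$. Lemma 1(3) gives

$$\|\mu_j-\hat a_j\|\le C\rho^j+Cj^{-m}\le Cj^{-m}. \tag{17}$$

By Lemma 1(1), the average reading $\bar y$ of block $j$ therefore differs from $g(a(\lambda^1_j))$ by at most $C(\chi_j+j^{-m})+\|\zeta_j\|$. Put $D_j=\|\lambda^1_j-\lambda^*\|$. Lemma 1(2), together with the rounding to $Z_j$, yields

$$D_{j+1}\le\rho D_j+C(\chi_j+\|\zeta_j\|+j^{-m}). \tag{18}$$

Let $U=k^{-m}+\max_{j\in W_k}(\chi_j+\|\zeta_j\|)$. Iterate (18) from the first index of $W_k$. Since $D_j\le\Lambda\sqrt n$ and $\rho^{\sqrt k-2}\le Ck^{-m}$, we obtain

$$D_{k-1},\ D_k,\ D_{k+1}\le CU.$$

This bounds $\|\lambda^1_{k+1}-\lambda^1_k\|$. By Lemma 1(1), it also gives $\|\hat a_j-a^*\|\le CU$ for $j=k-1,k$.

Finally, by Lemma 1(3), every value of $\mu$ in block $k$ satisfies

$$\|\mu-\hat a_k\|\le\|\mu_{k-1}-\hat a_k\|+Ck^{-m}.$$

The triangle inequality and (17) for $j=k-1$ finish the proof. ∎

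### C. Proof of Lemma 3

Condition on the history before the check, and stack the vectors (5) of all players into $X$. The sequences $\psi_z$ sum to zero, so the constant $g(\mu)$ drops out. They are orthogonal, so $X$ is Gaussian with identity covariance. Its dimension is at most $NnD|Z|$, which does not depend on $k$.

Put $G_z=\{i:z^i=z\}$. The mean of $X$ is given by

$$\mathrm EX^i_{z,j}=s_i^{-1}A_kT_{kj}^{1/2}\big(K_{G_z}-\mathbf 1\{z=z^i\}K\big)u_j.$$

If all labels agree, this mean is zero, and part 1 is the Gaussian tail bound.

Otherwise, the nonempty sets $G_z$ form a partition $\mathcal P$ of $[N]$ with at least two classes. Put

$$S_k=\sum_jT_{kj}u_ju_j^\top=k^mS^*+O(1),\qquad V(G)=\operatorname{tr}(K_GS_kK_G^\top).$$

Then

$$
\begin{aligned}
\|\mathrm EX\|^2&=A_k^2\sum_{G\in\mathcal P}\phi(G)\Big(V(G^c)+\sum_{G'\in\mathcal P\setminus\{G\}}V(G')\Big)\\
&=A_k^2\sum_{G\in\mathcal P}\big(\phi(G)V(G^c)+\phi(G^c)V(G)\big)\\
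&=A_k^2\sum_{G\in\mathcal P}\Phi_G(S_k)\ \ge\ 2A_k^2(\kappa k^m-C).
\end{aligned}
$$

If all checks pass, then $\|X\|\le k\sqrt N$. The component of $X-\mathrm EX$ in the direction $-\mathrm EX$ is then at least $\|\mathrm EX\|-k\sqrt N$. This component is a standard Gaussian. Hence, for large $k$, all checks pass with probability at most $e^{-\alpha_k}$, where

$$\alpha_k=\tfrac12\Big(\sqrt{2A_k^2(\kappa k^m-C)}-k\sqrt N\Big)^2.$$

By (4), $A_k^2k^m\ge ck^4$, so $\alpha_k\sim\kappa A_k^2k^m$. For the finitely many remaining $k$, take $\alpha_k=0$. ∎

### D. Proof of Proposition 1

Put $N_k=\lceil\rho^{-k}\rceil$. In block $k$, perform $N_k$ adjustments with radius $1/N_k$, and then play $\mu$ for $N_k$ rounds. Every player sets $\lambda\leftarrow\Pi[\lambda+\beta\bar y]$, using the common average reading. All prices remain equal.

Let $D_k$ be the distance of the price from $\lambda^*$ at the start of block $k$, and let $\zeta_k$ be the error in $\bar y$. The argument of Appendix B gives

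$$D_{k+1}\le\rho D_k+C(\|\zeta_k\|+\rho^k).$$

It also shows that all plays in block $k\ge2$ are within $C(D_{k-1}+D_k+\rho^k)$ of $a^*$. The plays in the first block are bounded.

For every $q\ge1$, the $L^q$ norm of $\|\zeta_k\|$ is at most $C\sqrt q\,\rho^{k/2}$. By Minkowski's inequality, the same bound holds for $D_k$, with a larger $C$. Every round $t$ of block $k$ satisfies $t\le C\rho^{-k}$. Thus

$$\big(\mathrm E\|x(t)-a^*\|^q\big)^{1/q}\le C\sqrt{q/t}\qquad\text{for all }q\ge1.$$

Taking $q=2$ gives $\mathcal E_t=O(1/t)$. Markov's inequality, with $q$ a small multiple of $\delta^2t$, gives the tail bound. When this $q$ is below $1$, the bound is trivial for a small enough $c$. ∎
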